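# Greedy Adaptive Compression in Persistent Clutter

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies greedy scalar compression of a Gaussian signal when part of the channel noise, the clutter, stays the same from one measurement to the next. Information gain is then not submodular, and greedy selection from a finite set of compressors can be arbitrarily bad. We show that this cannot happen when the compressors range over the unit ball. For all dimensions and covariances, $22m$ greedy measurements gain at least as much information as the best $m$ measurements, and $m$ greedy measurements gain at least the fraction $1-1/\sqrt3$ of that optimum. Both bounds also hold for weighted mean squared error. When the whitened signal and clutter covariances commute, the sharp constants for information gain are $2$ and $1/2$. Without commutativity, the factor on the number of measurements must be at least $9/4$.

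## I. Introduction

Let $x\in\mathbb R^N$ be a Gaussian signal with covariance $P_0\succ0$. It reaches a sensor through a channel $H\in\mathbb R^{K\times N}$, together with *clutter* $c\sim\mathcal N(0,R_{cc})$. At stage $k$ the sensor chooses a compressor $a_k\in\mathbb R^K$ with $\|a_k\|\le1$ and records

$$y_k=a_k^T(Hx+c+n_k)+w_k. \tag{1}$$

Here $n_k\sim\mathcal N(0,R_{nn})$ and $w_k\sim\mathcal N(0,\sigma_w^2)$ with $\sigma_w>0$. The signal, the clutter, and all noise terms are independent. The covariances $R_{cc}$ and $R_{nn}$ are arbitrary. Unlike $n_k$ and $w_k$, the clutter is drawn only once.

Let $P_k$ be the covariance of $x$ given $y_1,\dots,y_k$. The net information gain after $k$ stages is $\frac12\log(\det P_0/\det P_k)$. The *greedy policy* chooses each $a_k$ to minimize $\det P_k$.

With $R_{cc}=0$, this is the scalar model of Liu, Chong, and Scharf [1], in which every stage compresses a fresh realization of signal plus noise. With $R_{nn}=0$, the sensor compresses one noisy snapshot repeatedly, as a compressive imager does with a fixed scene. This changes the problem. A measurement that reveals nothing about $x$ may now be valuable because it allows the clutter to be cancelled later, and the greedy policy assigns it no value.

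This raises three questions. Does the greedy policy still collect a fixed share of the optimal gain? Can it make up the whole deficit with proportionally more measurements? Do the answers depend on the strength of the clutter? The second question matters because a fixed share of the gain does not control the volume of the error ellipsoid, as [1, Sec. V-A] points out.

We answer yes to the first two questions, with absolute constants. Section II describes a greedy step through a list of generalized eigenvalues. Section III bounds the optimal gain in terms of the greedy run. Section IV states the guarantees, and Section V gives examples that limit how far they can be improved.

## II. Greedy Policy

### A. Preliminaries

We center all variables and put $W=R_{nn}+\sigma_w^2I$. The map

$$a\mapsto W^{1/2}a\big/\sqrt{a^TR_{nn}a+\sigma_w^2}$$

is a bijection of the unit ball. Dividing $y_k$ by the standard deviation of $a_k^Tn_k+w_k$ therefore reduces (1) to

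$$y_k=a_k^Tz+w_k,\qquad z=W^{-1/2}(Hx+c),\qquad \|a_k\|\le1,\qquad w_k\sim\mathcal N(0,1). \tag{2}$$

Projecting $a_k$ onto the range of $\operatorname{Cov}(z)$ changes no measurement, so we may assume that $U_0:=\operatorname{Cov}(z)^{-1}$ exists. Write $x=B^Tz+e$ with $e$ independent of $z$. Compressors with $\sum_k a_ka_k^T=M$ leave the posterior covariance $P(M)$ and gain $F(M)/2$, where

$$P(M)=\operatorname{Cov}(e)+B^T(U_0+M)^{-1}B\succ0,\qquad F(M)=\log\frac{\det P_0}{\det P(M)}. \tag{3}$$

We omit the factor $1/2$ from all gains. Since (3) depends only on the compressors used, adapting them to the observed values gives no advantage.

For $X\succeq Y\succ0$, let $g_1(X,Y)\ge\dots\ge g_N(X,Y)\ge0$ be the logarithms of the eigenvalues of $Y^{-1}X$. Set $g_j=0$ for $j>N$ and $S_m=g_1+\dots+g_m$. For a subspace $\mathcal V$ with basis matrix $V$, put

$$\ell_{\mathcal V}(X,Y)=\log\frac{\det V^TXV}{\det V^TYV}.$$

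We use the following consequences of the min-max principle [2].

- *Monotonicity.* Each $g_j$ is nondecreasing in $X$ and nonincreasing in $Y$.
- *Interlacing.* If two pairs differ by a rank-one change in one matrix, then $g_{j+1}$ of either pair is at most $g_j$ of the other.
- *Restriction.* If $\dim\mathcal V=d$, then $\ell_{\mathcal V}$ lies between the sums of the $d$ smallest and the $d$ largest of $g_1,\dots,g_N$. Spans of eigenvectors attain both ends.

Since $\ell_{\mathcal V}(X,Z)=\ell_{\mathcal V}(X,Y)+\ell_{\mathcal V}(Y,Z)$, restriction gives

$$S_m(X,Z)\le S_m(X,Y)+S_m(Y,Z)\qquad\text{for } X\succeq Y\succeq Z\succ0. \tag{4}$$

### B. Sequential Scalar Measurements

Without clutter, information gain is submodular and the classical factor $1-1/e$ applies [3]. In that setting, [1] shows that the greedy policy chooses among the eigenvectors of one fixed matrix, and gives sufficient conditions for its optimality. The optimal policy is an instance of frame completion or spectral design, which is solved in [4], [5]. Braun, Pokutta, and Xie [6] bound the resources that greedy sensing needs to reach a given accuracy, with noise entering before or after compression. At the other extreme, when clutter is the only noise, the best compressors are the leading canonical coordinates [7].

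When both clutter and measurement noise are present, (1) is a design problem with nuisance parameters; see [8] for this setting. Guarantees for nonsubmodular greedy design usually rest on approximate submodularity [9]–[11], and they deteriorate with conditioning or signal-to-noise ratio. For finite candidate sets such dependence is unavoidable. In particular, Mussmann [12] shows that the worst-case ratio of greedy to optimal mean squared error grows linearly with the largest initial leverage score. We know of no earlier guarantee for (1) that is uniform over the covariances. Our main theorem is similar in form to Zhang's theorem for orthogonal matching pursuit [13], which requires a restricted isometry condition.

To describe a greedy step, let $C$ be the covariance of $z$ given the past measurements, and let $R$ be its covariance given those measurements and $x$. The compressor $a$ gains

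$$\log\Big(1+\frac{a^T(C-R)a}{a^TRa+1}\Big). \tag{5}$$

Thus the greedy policy picks a unit top generalized eigenvector of $(C-R,\,R+I)$. These eigenvectors generally rotate from stage to stage, so the fixed channels of [1] are no longer available. We track eigenvalues instead.

Fix a greedy run, with ties broken arbitrarily, and write

$$G_k=\sum_{j\le k}a_ja_j^T,\qquad P_k=P(G_k),\qquad F_k=F(G_k),\qquad \delta_k=F_k-F_{k-1}.$$

Also define

$$\bar U_k=U_0+G_k+I,\qquad \bar P_k=P(G_k+I),\qquad g^{(k)}_j=g_j(P_k,\bar P_k).$$

The matrix $\bar P_k$ is the covariance that would remain if, after stage $k$, every coordinate of $z$ were measured once more.

**Lemma 1.** We have $\delta_k=g_1^{(k-1)}$, and $g_j(P_k,\bar P_{k-1})=g^{(k-1)}_{j+1}$ for every $j$.

*Proof.* For $\|a\|\le1$, put $P'=P(G_{k-1}+aa^T)$. Then $P'\succeq\bar P_{k-1}$, and $P_{k-1}-P'$ has rank at most one. The gain of $a$ is therefore $g_1(P_{k-1},P')\le g_1^{(k-1)}$.

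If $g_1^{(k-1)}>0$, let $\xi$ be a corresponding eigenvector. Then $B\xi\ne0$, and we take $a$ to be the unit vector along $\bar U_{k-1}^{-1}B\xi$. Since $(U_0+G_{k-1}+aa^T)a=\bar U_{k-1}a$, we get $P'\xi=\bar P_{k-1}\xi$. Hence this $a$ attains the bound.

For any greedy choice, interlacing gives $g_j(P_k,\bar P_{k-1})\ge g_{j+1}^{(k-1)}$. Both sides sum over $j$ to $\sum_jg_j^{(k-1)}-\delta_k$, so equality holds throughout. ∎

A greedy step thus deletes the largest entry of the list $g^{(k-1)}$. Replacing $\bar P_{k-1}$ by $\bar P_k$ then *refills* the list, which can only raise its entries. In particular,

$$\delta_{k+i}\ge g_i^{(k)}\qquad(i\ge1). \tag{6}$$

**Lemma 2.** For every $\eta\ne0$,

$$\|\bar U_k^{-1}B\eta\|^2\le(\eta^T\bar P_k\eta)\log\frac{\eta^TP_k\eta}{\eta^T\bar P_k\eta}\le\delta_{k+1}\,\eta^T\bar P_k\eta. \tag{7}$$

*Proof.* The function $f(s)=\eta^TP(G_k+sI)\eta$ is a nonnegative constant plus terms $\beta_i^2/(u_i+s)$ with $u_i>0$, so it is log-convex. Hence $-f'(1)\le f(1)\log(f(0)/f(1))$, which is the first inequality. The second follows from Lemma 1. ∎

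### C. Example of the Greedy Policy

Call the model *commuting* if $W^{-1/2}HP_0H^TW^{-1/2}$ commutes with $W^{-1/2}R_{cc}W^{-1/2}$. This includes the case in which $c$ and $n_k$ are both white.

The measurements depend on $x$ only through $Hx$. In a common eigenbasis we may therefore take $z_i=h_ix_i+c_i$, with $h_i\ge0$ and independent $x_i\sim\mathcal N(0,1)$, $c_i\sim\mathcal N(0,r_i)$. Measuring coordinate $i$ a total of $p$ times gains

$$f_i(p)=\log q_i(p),\qquad q_i(p)=1+\frac{h_i^2p}{1+r_ip}. \tag{8}$$

If ties are broken in favor of coordinate vectors, the matrices in (5) stay diagonal. Each $f_i$ is concave, so the greedy policy collects the increments $f_i(n)-f_i(n-1)$ in decreasing order. When all $r_i=0$, this is the block-filling of [1].

## III. Optimal Policy and Upper Bounds

### A. Optimal Policy

By the Schur–Horn theorem, the sums $\sum_{k=1}^ma_ka_k^T$ with $\|a_k\|\le1$ are exactly the positive semidefinite matrices whose rank and trace are at most $m$ [5, Cor. 1.3]. The optimal gain is therefore

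$$F_m^*=\max\{F(M):M\succeq0,\ \operatorname{rank}M\le m,\ \operatorname{tr}M\le m\}. \tag{9}$$

The optimal policy has two budgets, and it can spend them in different places. A direction dominated by clutter needs one unit of rank and almost no trace. A direction dominated by measurement noise can use a large trace. The greedy policy spends a whole stage on either kind.

### B. Upper Bounds

The first bound charges the two budgets separately.

**Lemma 3.** For every $k\ge0$,

$$F_m^*\le S_m(P_0,\bar P_k)+m\delta_{k+1}. \tag{10}$$

Consequently,

$$F_m^*\le F_k+\sum_{j\le m}g_j^{(k)}+m\delta_{k+1}\le F_k+2m\delta_{k+1}. \tag{11}$$

*Proof.* Let $M=AA^T$ be feasible in (9), and put $P^+=P(G_k+I+M)$. Since $P_0-P(M)$ has rank at most $m$, monotonicity and (4) give

$$F(M)=S_m(P_0,P(M))\le S_m(P_0,P^+)\le S_m(P_0,\bar P_k)+\log\frac{\det\bar P_k}{\det P^+}.$$

Let $\Gamma=\bar U_k^{-1}B\bar P_k^{-1}B^T\bar U_k^{-1}$. By (7), $\|\bar U_k^{-1}B\bar P_k^{-1/2}\|^2\le\delta_{k+1}$, so $\Gamma\preceq\delta_{k+1}I$.

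After the measurements $G_k+I$, the covariance of $z$ is $\bar U_k^{-1}$. If $x$ is also given, it is $\bar U_k^{-1}-\Gamma\succeq0$. By the symmetry of mutual information,

$$\log\frac{\det\bar P_k}{\det P^+}=\log\frac{\det(I+A^T\bar U_k^{-1}A)}{\det(I+A^T(\bar U_k^{-1}-\Gamma)A)}\le\operatorname{tr}A^T\Gamma A\le m\delta_{k+1}.$$

Here we used $\log\det(X+Y)-\log\det X\le\operatorname{tr}Y$ for $X\succeq I$ and $Y\succeq0$. This proves (10). Then (11) follows from (4) and Lemma 1. ∎

Inequality (11) makes the deficit $F_m^*-F_k$ shrink geometrically, but it does not show that the deficit ever reaches zero. For that we need a second bound, which subtracts part of the greedy gain.

**Lemma 4.** Let $T\ge1$, $\lambda\ge\epsilon>0$, and $\delta_{T+1}\le\epsilon$. Then

$$F_m^*\le F_T-\sum_{k=1}^T\min(\delta_k,\lambda)+m(\lambda+\epsilon)+8T\sqrt{2\epsilon\lambda}. \tag{12}$$

The proof is in Appendix A. Informally, if many more than $m$ stages gain at least $\lambda$, and the gain later falls far below $\lambda$, then the greedy policy has already passed $F_m^*$.

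## IV. When Greedy Catches Up

Our main result holds for every instance of (1) and every rule for breaking ties.

**Theorem 5.** For every $m\ge1$, we have $F_{22m}\ge F_m^*$.

The proof is in Appendix B. Thus, for any target volume of the error ellipsoid, the greedy policy needs at most 22 times the fewest possible measurements. It does not need to know the target or the horizon.

The next theorem compares equal numbers of measurements, in the same generality.

**Theorem 6.** For every $m\ge1$, we have $F_m\ge(1-1/\sqrt3)\,F_m^*$, where $1-1/\sqrt3\approx0.4226$.

The proof is in Appendix C. In the commuting case both constants can be determined.

**Theorem 7.** Suppose the model is commuting and ties are broken as in Section II-C. Then $F_{2m}\ge F_m^*$ and $F_m\ge\frac12F_m^*$. Neither constant can be improved uniformly in $m$.

The proof is in Appendix D. The general bounds also hold for a second criterion.

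**Theorem 8.** Let $L$ be any matrix with $N$ columns. Theorems 5 and 6 remain true if both the greedy and the optimal policy use the gain

$$F(M)=\operatorname{tr}\big(L(P_0-P(M))L^T\big).$$

The proof is in Appendix E.

**Remark 9.** Theorems 5, 6, and 8 use only the form (3), and so they hold for any jointly Gaussian pair $(x,z)$ with $P_0\succ0$. They therefore cover Bayesian linear regression with design points in a centered ellipsoid, an arbitrary Gaussian prior, and any linear quantity of interest. This includes the Bayesian $D_s$, $c$, and weighted $A$ criteria.

We do not determine the best constants for noncommuting models. For information gain, the next section shows that the best factor in Theorem 5 lies in $[9/4,\,22]$, and the best fraction in Theorem 6 lies in $[1-1/\sqrt3,\,1/2]$.

## V. When Greedy Falls Behind

Both examples are given in the normalized form (2).

### A. An Example with a Finite Set of Compressors

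Let $x\sim\mathcal N(0,1)$, $c\sim\mathcal N(0,2/\nu^2)$, and $z=(x+c,\ c,\ \nu x)^T$. Allow only the coordinate vectors $e_1,e_2,e_3$ as compressors.

As long as only $e_3$ has been used, these three choices add $1/(1+2/\nu^2)$, $0$, and $\nu^2$ to the precision of $x$. The greedy policy therefore repeats $e_3$ forever. By contrast, measuring $e_1$ and $e_2$ and subtracting gives $x+w_1-w_2$, which adds precision $1/2$.

Greedy thus needs at least $1/(2\nu^2)$ stages to match two optimal ones, and this is unbounded as $\nu\to0$. So Theorems 5 and 6 have no analogue for arbitrary finite sets. The example also shows the failure of submodularity, since $e_2$ is worthless alone but useful after $e_1$.

### B. An Example with the Unit Ball

Let $x=(x_0,\dots,x_{m-1})^T$ have covariance $\nu I$, and let $c_0,\dots,c_{m-1}$ be independent standard normal variables. Fix $\tau\ge0$, $0<\rho<1$, and $\Lambda>1$. The coordinates of $z$ are

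$$z'=x_0,\qquad z''=\tau x_0+c_0,\qquad z_i=\Lambda(\sqrt\rho\,x_i+c_i)\quad(1\le i<m).$$

Suppose that only the block $(z',z'')$ has been measured so far. Given $x_0$ and the data, this block has mean $x_0(1,u)^T$ plus a known vector, and covariance $\operatorname{Diag}(0,1/\omega)$. Initially $u=\tau$ and $\omega=1$. By (5), the best compressor within the block is parallel to $(1,u_+)^T$, and Gaussian conditioning updates the state to

$$u_+=\frac{\omega u}{1+\omega},\qquad \omega_+=\omega+\frac{u_+^2}{1+u_+^2}. \tag{13}$$

This step adds $1+uu_+$ to the precision of $x_0$.

Put $D=\omega(1+u^2)$. From (13) we get $D_+=\omega+(1+\omega)u_+^2$, and hence

$$D-D_+=uu_+,\qquad \omega_+(D_++1)=\omega(D+1)=\tau^2+2.$$

Since $D\ge\omega$, the second identity gives $D(D+1)\ge\tau^2$, so $D\ge\tau-\frac12$. The total precision added in $T$ steps is therefore

$$J_T=T+1+\tau^2-D_T\le T+\tau^2-\tau+\tfrac32. \tag{14}$$

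When $\tau=0$, we have $J_T=T$.

The matrices in (5) are block diagonal. The first block offers a gain of at least $\log(1+\nu/(1+\nu J_T))$, while every other block offers less than $\log(1+\rho\nu)$. For small $\nu$, the greedy policy therefore stays in the first block for its first $3m$ stages. During those stages, $F_T=\nu J_T+O(\nu^2)$.

For comparison, take

$$M=p\,vv^T\oplus\Lambda^{-1}I_{m-1},\qquad p=m-(m-1)/\Lambda,$$

where $v$ is the unit vector along $(1,\tau/(1+p))^T$. This matrix is feasible in (9). It gains $\nu J^*+O(\nu^2)$, where

$$J^*=p+\frac{\tau^2p}{1+p}+\frac{(m-1)\rho\Lambda}{1+\Lambda}\ \longrightarrow\ 2m-1+\tau^2-\frac{\tau^2}{m+1} \tag{15}$$

as $\Lambda\to\infty$ and $\rho\to1$. Choose $\Lambda$ and $\rho$ near these limits, and then take $\nu$ small. Comparing (14) with (15) gives two conclusions.

- For $\tau=0$ the model is commuting. Here $F_{2m-2}<F_m^*$, and $F_m/F_m^*$ can be made smaller than any number exceeding $m/(2m-1)$.
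- For $\tau=m/2$, we have $F_T<F_m^*$ whenever $T\le\frac94m-\frac52$.

Noncommuting clutter can therefore cost the greedy policy strictly more measurements than commuting clutter can.

## Appendix A: Proof of Lemma 4

Define

$$\Phi(X,Y)=\sum_j\min(g_j(X,Y),\lambda),\qquad \Phi_k=\Phi(P_k,\bar P_k).$$

By Lemma 1,

$$\Phi_k=\Phi_{k-1}-\min(\delta_k,\lambda)+\Delta_k,\qquad \Delta_k:=\Phi(P_k,\bar P_k)-\Phi(P_k,\bar P_{k-1}). \tag{16}$$

The main task is to show that the total refill $\sum_k\Delta_k$ is small when $\delta_{T+1}$ is small.

*Step 1: a telescoping sum.* Put $t=\sqrt{\epsilon/(2\lambda)}$ and

$$X_k=\bar U_k+t\bar U_T,\qquad b_k=X_k^{-1}a_k,\qquad s_k=\|\bar U_Tb_k\|^2.$$

We claim that

$$\sum_{k=1}^Ts_k\le T/t. \tag{17}$$

We use a resolvent trace as a potential under rank-one updates, as in the barrier method of [14]. Here the shift and the weight both come from the final state of the run.

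The Sherman–Morrison formula gives

$$X_{k-1}^{-1}-X_k^{-1}=(1+a_k^TX_{k-1}^{-1}a_k)\,b_kb_k^T\succeq b_kb_k^T.$$

Since $X_T=X_0+G_T=(1+t)\bar U_T$, summing over $k$ yields

$$\sum_ks_k\le\operatorname{tr}\big[\bar U_T(X_0^{-1}-X_T^{-1})\bar U_T\big]=\frac{\operatorname{tr}(G_T+G_TX_0^{-1}G_T)}{(1+t)^2}.$$

Now $X_0\succeq tG_T$, so $G_TX_0^{-1}G_T\preceq G_T/t$. As $\operatorname{tr}G_T\le T$, the right side is at most $T/(t(1+t))$. This proves (17).

*Step 2: one refill.* We claim that

$$\Delta_k\le8\epsilon s_k\qquad(1\le k\le T). \tag{18}$$

Put $\kappa=a_k^T\bar U_{k-1}^{-1}a_k$. Then $\kappa\le1$, because $\bar U_{k-1}\succeq I$. By Sherman–Morrison,

$$\bar P_{k-1}-\bar P_k=(1+\kappa)\,B^T\bar U_k^{-1}a_ka_k^T\bar U_k^{-1}B. \tag{19}$$

This matrix has rank at most one, so interlacing gives $\Delta_k\le\lambda$.

Let $\mathcal V$ be spanned by the eigenvectors of the pair $(P_k,\bar P_{k-1})$ with $g_j\le\lambda$. This subspace is nonzero, since $g_N=0$ by Lemma 1. Restriction gives

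$$\Phi(P_k,\bar P_{k-1})=\lambda\operatorname{codim}\mathcal V+\ell_{\mathcal V}(P_k,\bar P_{k-1}),$$

$$\Phi(P_k,\bar P_k)\le\lambda\operatorname{codim}\mathcal V+\ell_{\mathcal V}(P_k,\bar P_k).$$

Hence $\Delta_k\le\min(\gamma,\lambda)$, where $\gamma=\ell_{\mathcal V}(\bar P_{k-1},\bar P_k)$.

Because (19) has rank at most one, there is an $\eta\in\mathcal V$ with $\eta^T\bar P_k\eta=1$ and $\eta^T\bar P_{k-1}\eta=e^\gamma$. Put $v=\bar U_k^{-1}B\eta$. By (19),

$$\gamma\le e^\gamma-1\le2(a_k^Tv)^2.$$

Since $\eta\in\mathcal V$, we have $\eta^TP_k\eta\le e^{\lambda+\gamma}$. Also $\eta^T\bar P_T\eta\le\eta^T\bar P_k\eta=1$. Applying Lemma 2 at times $k$ and $T$ gives

$$\|v\|^2\le\lambda+\gamma,\qquad \|\bar U_T^{-1}B\eta\|^2\le\epsilon.$$

From $a_k=\bar U_kb_k+t\bar U_Tb_k$ we obtain

$$a_k^Tv=(\bar U_Tb_k)^T\big(\bar U_T^{-1}B\eta+tv\big).$$

The Cauchy–Schwarz inequality now yields

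$$\gamma\le2s_k\big(\sqrt\epsilon+t\sqrt{\lambda+\gamma}\big)^2.$$

If $\gamma\le\lambda$, bound $\lambda+\gamma$ by $2\lambda$. If $\gamma>\lambda$, multiply both sides by $\lambda/\gamma$ and use $\lambda(\lambda+\gamma)/\gamma\le2\lambda$. In either case,

$$\min(\gamma,\lambda)\le2s_k\big(\sqrt\epsilon+t\sqrt{2\lambda}\big)^2=8\epsilon s_k,$$

which proves (18).

Summing (16) and using (17) and (18), we get

$$\sum_{k=1}^T\min(\delta_k,\lambda)\le\Phi_0-\Phi_T+8T\sqrt{2\epsilon\lambda}. \tag{20}$$

*Step 3: the endpoints.* Every $g_j^{(T)}$ is at most $\delta_{T+1}\le\lambda$. Therefore $\Phi_T=\log(\det P_T/\det\bar P_T)$, and

$$\sum_jg_j(P_0,\bar P_T)=F_T+\Phi_T.$$

By monotonicity and then (10),

$$\begin{aligned}
\Phi_0\le\Phi(P_0,\bar P_T)&\le m\lambda+F_T+\Phi_T-S_m(P_0,\bar P_T)\\
&\le m\lambda+F_T+\Phi_T-F_m^*+m\epsilon.
\end{aligned}$$

Substituting this into (20) gives (12). ∎

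## Appendix B: Proof of Theorem 5

Put $E_k=F_m^*-F_k$, and suppose that $E_{22m}>0$. By (11), $\delta_k\ge E_{k-1}/(2m)$. As in [3], this gives

$$E_k\le e^{-1/(2m)}E_{k-1}\qquad(1\le k\le22m).$$

Set $\epsilon=E_{20m}/(2m)$ and $\lambda=e^8\epsilon$. Reading the recursion backward from time $20m$, we find

$$\delta_{20m+1-i}\ge\epsilon e^{i/(2m)}\qquad(1\le i\le20m).$$

Consequently,

$$\sum_{k=1}^{20m}\min(\delta_k,\lambda)\ge4m\lambda+\int_0^{16m}\epsilon e^{u/(2m)}\,du=6m\lambda-2m\epsilon.$$

The $2m$ gains $\delta_{20m+1},\dots,\delta_{22m}$ sum to less than $E_{20m}$. Hence $\delta_{T+1}<\epsilon$ for some $T$ with $20m\le T<22m$. Apply Lemma 4 at this $T$. Since $F_m^*>F_T$,

$$6m\lambda-2m\epsilon<m(\lambda+\epsilon)+176\,m\sqrt{2\epsilon\lambda}.$$

Dividing by $m\lambda$ gives

$$5<3e^{-8}+176\sqrt2\,e^{-4}<4.57,$$

a contradiction. ∎

## Appendix C: Proof of Theorem 6

Let $E=F_m^*-F_m$, and take $0\le k<j\le m$. By (6), the first $m-k$ entries of $g^{(k)}$ sum to at most $F_m-F_k$. Each of the next $k$ entries is at most $g^{(k)}_{j-k}\le\delta_j$. Thus (11) gives

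$$E\le k\delta_j+m\delta_{k+1}.$$

Define $\delta(u)=\delta_{\lfloor u\rfloor+1}$ on $[0,m)$. Then

$$E\le u\,\delta(u')+m\,\delta(u)\qquad(0\le u\le u'<m).$$

Let $\theta=\sqrt3-1$, so that $\theta^2=2(1-\theta)$. Integrate over $u\in[0,\theta m]$ and average over $u'\in[\theta m,m)$. This gives

$$\theta mE\le\frac{\theta^2m}{2(1-\theta)}\int_{\theta m}^m\delta(u)\,du+m\int_0^{\theta m}\delta(u)\,du=mF_m.$$

Therefore $F_m\ge\frac{\theta}{1+\theta}F_m^*=(1-1/\sqrt3)F_m^*$. ∎

## Appendix D: Proof of Theorem 7

We use the coordinates of Section II-C. The case in which every $h_i=0$ is trivial, so we may assume $\lambda:=\delta_{2m}>0$. Put

$$\sigma_i=\max_{n=0,1,2,\dots}\big(f_i(n)-\lambda n\big)\ge0.$$

The greedy policy takes increments in decreasing order, so

$$F_{2m}=2m\lambda+\sum_i\sigma_i,\qquad F_{2m}\le2F_m. \tag{21}$$

We must compare $F_{2m}$ with every feasible $M$, including those that are not diagonal.

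*A scalar bound.* Let $p_i^*$ maximize $f_i(p)-\lambda p$ over real $p\ge0$. Let $\alpha_i+\beta_ip$ be the tangent line to $q_i$ at $p_i^*$. We claim that

$$\log\big(\max(\alpha_i,e^\lambda)+\beta_ip\big)-\lambda(p+1)\le\sigma_i\qquad(p\ge0). \tag{22}$$

Drop the index $i$. The function $\log(\alpha+\beta p)-\lambda p$ is concave, and it has the same value and derivative at $p^*$ as $f(p)-\lambda p$. It is therefore maximal at $p^*$, and

$$\log(\alpha+\beta p)-\lambda(p+1)\le f(p^*)-\lambda(p^*+1)\le f(\lceil p^*\rceil)-\lambda\lceil p^*\rceil\le\sigma.$$

It remains to bound $\psi(p)=\log(e^\lambda+\beta p)-\lambda(p+1)$. If $\beta\le\lambda e^\lambda$, then $\psi\le0$.

Otherwise $p^*>0$, so $q(p^*)=\beta/\lambda$. The maximizer $p'$ of $\psi$ satisfies $e^\lambda+\beta p'=\beta/\lambda$, and hence $\psi(p')=f(p^*)-\lambda(p'+1)$. Let $n=\lfloor p'\rfloor+1$ and $u=n-p'\in(0,1]$.

If $n\ge p^*$, then $f(n)-\lambda n\ge\psi(p')$ directly. If $n<p^*$, then $q'\ge\beta$ on $[0,n]$, and so

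$$q(n)\ge1+\beta u+\beta p'\ge e^{\lambda u}+e^{\lambda(u-1)}\beta p'=e^{\lambda(u-1)}(e^\lambda+\beta p').$$

Taking logarithms again gives $f(n)-\lambda n\ge\psi(p')$. This proves (22).

*The matrix bound.* Write $H=\operatorname{Diag}(h_i)$ and $R=\operatorname{Diag}(r_i)$, and let $M=AA^T$ be feasible. Then $F(M)=\log\det Q$, where

$$Q=I+HA(I+A^TRA)^{-1}A^TH.$$

For any matrix $Y$ and vectors $u,\xi$, completing two squares gives

$$2u^TA^TH\xi-u^T(I+A^TRA)u\le\|A^T(H-RY)\xi\|^2+\xi^TY^TRY\xi.$$

Maximize the left side over $u$, and choose $Y=\operatorname{Diag}\big(h_ip_i^*/(1+r_ip_i^*)\big)$. For this choice, $H-RY=\operatorname{Diag}(\sqrt{\beta_i})$ and $I+Y^TRY=\operatorname{Diag}(\alpha_i)$. Hence

$$Q\preceq Q':=\operatorname{Diag}\big(\max(\alpha_i,e^\lambda)\big)+\operatorname{Diag}(\sqrt{\beta_i})\,M\operatorname{Diag}(\sqrt{\beta_i}).$$

At most $m$ eigenvalues of $Q$ differ from $1$, and $Q'\succeq e^\lambda I$. It follows that

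$$F(M)\le m\lambda+\log\det(e^{-\lambda}Q').$$

Hadamard's inequality, (22), and (21) now give

$$F(M)\le m\lambda+\sum_i(\sigma_i+\lambda M_{ii})\le F_{2m}\le2F_m.$$

Sharpness follows from the case $\tau=0$ of Section V-B. ∎

## Appendix E: Proof of Theorem 8

Replacing $x$ by $Lx$ preserves the formula for $P(M)$ in (3), so we may take $L=I$. The argument below does not require $P(M)$ to be invertible.

Redefine $g_j(X,Y)$ as the eigenvalues of $X-Y$. Redefine $\ell_{\mathcal V}(X,Y)=\operatorname{tr}V^T(X-Y)V$, where $V$ is an orthonormal basis of $\mathcal V$. Monotonicity, interlacing, restriction, and (4) remain valid. Lemma 1 and (6) follow with the same proofs. Three computations change.

1. In Lemma 2, convexity of $f$ gives
$$\|\bar U_k^{-1}B\eta\|^2\le\eta^T(P_k-\bar P_k)\eta\le\delta_{k+1}\|\eta\|^2.$$

2. In Lemma 3, the inequality $\bar U_k^{-1}-(\bar U_k+M)^{-1}\preceq\bar U_k^{-1}M\bar U_k^{-1}$ and item 1 give
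$$\operatorname{tr}(\bar P_k-P^+)\le m\delta_{k+1}.$$

3. In Step 2 of Appendix A, choose $\eta\in\mathcal V$ with $\|\eta\|=1$ and $\eta^T(\bar P_{k-1}-\bar P_k)\eta=\gamma$. Then (19) and item 1 give the same three estimates as before:
$$\gamma\le2(a_k^Tv)^2,\qquad\|v\|^2\le\lambda+\gamma,\qquad\|\bar U_T^{-1}B\eta\|^2\le\epsilon.$$

In Step 3 we now have $\Phi_T=\operatorname{tr}(P_T-\bar P_T)$, and the identity $\sum_jg_j(P_0,\bar P_T)=F_T+\Phi_T$ is unchanged. Thus (6) and (10)–(12) all hold. Appendices B and C use nothing else. ∎
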